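\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.9cm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact superlinear orders of high-order proximal-point methods on tame functions: at most $2n$ per limit point}
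\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh, Iusem, Kabgani and Lara proved upper bounds on the error of the proximal-point algorithm with $p$th-power regularization (HiPPA) for uniformly quasiconvex functions. We study which rates actually occur on a given function, for exact steps and parameters bounded away from $0$ and $\infty$. Let $f$ be a lower semicontinuous function on $\R^n$ that is tame near $\bar x$, for instance semialgebraic or analytic. Every nonterminating HiPPA sequence that converges superlinearly to $\bar x$ has an exact $Q$-order $(p-1)/(q-1)$ for some $q\in(1,p)$, and $q$ takes at most $2n$ values over all starting points, parameters and orders $p$. If $f$ is also quasiconvex, a single set of at most $2n$ exponents governs the superlinear, linear and sublinear rates. For convex $f$ and fixed $p$, at most $2n$ polynomial rates of convergence to $\bar x$ occur even without tameness. The number $2n$ is optimal in each statement. On a tame coercive uniformly quasiconvex function whose growth exponent exceeds one, the slowest rate is attained from a set of starting points of lower density at least $1/2$ at the minimizer. For a convex function that is analytic near its unique minimizer, the exponents are exactly the orders of vanishing along lines.
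\end{abstract}

\noindent\textbf{Keywords.} high-order proximal method, quasiconvex functions, order of convergence, lower bounds, o-minimal structures

\smallskip
\noindent\textbf{MSC codes.} 65K05, 90C26, 49J52, 03C64

\section{Introduction}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc), and consider the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where any closed constraint is absorbed into $f$. The high-order proximal-point algorithm is the iteration
\begin{equation}\label{hippa}\tag{HiPPA}
x^{k+1}\in\argmin_{y\in\R^n}\Big(f(y)+\frac{1}{p\gamma_k}\nm{x^k-y}^p\Big),
\end{equation}
with $p>1$ and $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}<\infty$. Ahookhosh, Iusem, Kabgani and Lara \cite{AIKL} analyzed it for coercive functions that are uniformly quasiconvex with a modulus $\phi$, meaning that
\[
f(\lambda x+(1-\lambda)y)+\lambda(1-\lambda)\phi(\nm{x-y})\le\max\{f(x),f(y)\},\qquad \lambda\in[0,1].
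\]
They proved convergence to the unique minimizer. When $\phi(t)\ge ct^d$ with $c>0$ and $d\ge2$, they obtained a linear rate for $p=d$ and suitable $\gamma_{\min}$, and the superlinear order $(p-1)/(d-1)$ for $p>d$.

Upper bounds of this type go back, for convex problems under a growth condition, to Kort and Bertsekas \cite{KB}; see also Luque \cite{Luque}. Attouch and Bolte \cite{AB} derived upper bounds for $p=2$ from the {\L}ojasiewicz inequality. Recent work covers quasar-convex functions \cite{ABKLY}, inexact steps \cite{KLA}, and the linear, superlinear and sublinear regimes for uniformly convex functions \cite{LP}. The sharpness of such bounds can be checked on the scalar function $|x|^q$, as is done in \cite{JSY} for $p=2$. That check does not tell us how much a bound can be improved on a given function, whether an order of convergence exists, or how the order depends on the starting point.

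The closest earlier answers concern gradient flows of analytic functions. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} showed that $(f-f(\bar x))/\nm{x-\bar x}^q$ has a finite nonzero limit along each nonconstant trajectory tending to $\bar x$, where $q$ belongs to a finite set of characteristic exponents depending on $f$. Choi and Hung \cite{CH} identified the resulting polynomial rates. We borrow from \cite{KMP} the idea of following this quotient. Our main finding is that, for HiPPA, either superlinear convergence or quasiconvexity forces sequences with different exponents to approach $\bar x$ at angles of at least $90^\circ$. The number of exponents is then bounded in terms of the dimension alone. We know of no earlier bound of this kind, even for $p=2$ and convex $f$.

\subsection{Contribution}
The following statements concern nonterminating sequences that converge to a fixed point $\bar x$ of $\R^n$. Tameness is defined in Section~\ref{sec:pre}. It covers semialgebraic functions, analytic functions, and the models $\nm{Ax-b}^q$ of \cite{AIKL} for every real $q>0$.

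\begin{enumerate}[label=\textbf{(\roman*)}]
\item \textbf{Exact orders.} If $f$ is tame at $\bar x$, every superlinear sequence satisfies
\[
\nm{x^{k+1}-\bar x}\sim(aq\gamma_k)^{-\frac1{q-1}}\nm{x^k-\bar x}^{\frac{p-1}{q-1}}
\]
for some $a>0$ and some exponent $q\in(1,p)$. If $f$ is also quasiconvex, every sequence has an exponent, and the exponent determines two-sided rates (Theorem~\ref{th:rates}).

\item \textbf{At most $2n$ rates.} If $f$ is tame at $\bar x$, the superlinear sequences have at most $2n$ exponents altogether, however $p$, $\gamma_k$ and $x^0$ are chosen. If $f$ is also quasiconvex, the bound holds for all sequences (Theorem~\ref{th:count}). For an arbitrary proper lsc convex function and fixed $p$, the relation $\nm{x^k-\bar x}=k^{-\beta+o(1)}$ occurs for at most $2n$ values $\beta>0$ (Corollary~\ref{cor:convex}). Uniformly convex functions attain all three bounds, and the last two fail for star-convex functions in the plane (Section~\ref{sec:ex}).

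\item \textbf{Lower bounds on each instance.} Let $f$ be a tame function in the class of \cite{AIKL} whose growth exponent $q_*$ at $\bar x$ exceeds one. The rate of the scalar model $|x|^{q_*}$ is then attained from asymptotically at least half of the points of $\R^n$ near $\bar x$, and no sequence has a larger exponent (Theorem~\ref{th:slow}). So the degree $d$ in \cite{AIKL} can be replaced asymptotically by $q_*$, and by no smaller number. For convex functions that are analytic near their unique minimizer, we determine all the exponents (Theorem~\ref{th:analytic}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:tame} studies the sublevel sets of tame functions. Section~\ref{sec:rates} derives the exact rates and counts them. Section~\ref{sec:lower} gives the lower bounds and the examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and notation}\label{sec:pre}

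The norm is Euclidean, and $f$ is always proper and lsc. It is \emph{quasiconvex} if its sublevel sets are convex. We write $a_k\sim b_k$ if $a_k/b_k\to1$, and $a_k\asymp b_k$ if this ratio eventually lies between two positive constants.

A \emph{HiPPA sequence} is any sequence that satisfies \eqref{hippa}, with arbitrary $x^0\in\R^n$. It is \emph{nonterminating} if $x^{k+1}\ne x^k$ for all $k$. A limit $\bar x$ of a HiPPA sequence satisfies $f(\bar x)\le f(x^1)<\infty$. From now on we normalize
\[
\bar x=0,\qquad f(0)=0,
\]
and write
\[
r_k:=\nm{x^k},\qquad t_k:=f(x^k),\qquad s_k:=\nm{x^{k+1}-x^k}.
\]
A nonterminating sequence tending to $0$ is \emph{superlinear} if $r_{k+1}/r_k\to0$. Its \emph{cluster directions} are the cluster points of $x^k/r_k$.

The first lemma rests on the familiar observation that a proximal step is a projection onto a sublevel set.

\begin{lemma}[Basic inequalities]\label{lem:basic}
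Every HiPPA sequence has the following properties.
\begin{enumerate}
\item We have $t_{k+1}+s_k^p/(p\gamma_k)\le t_k$, and $s_k\le\nm{x^k-y}$ whenever $f(y)\le t_{k+1}$.
\item If $f$ is quasiconvex and $f(y)\le t_{k+1}$, then $\nm{x^{k+1}-y}\le\nm{x^k-y}$.
\item If $x^k\to0$, then $t_k\downarrow0$ and
\begin{gather}
t_{k+1}\le\frac{r_k^p-s_k^p}{p\gamma_k}\le\frac{r_k^{p-1}r_{k+1}}{\gamma_k},\label{eq:zero}\\
r_k-r_m\le m^{1-1/p}(p\gamma_{\max}t_k)^{1/p}\qquad(k<m).\label{eq:holder}
\end{gather}
If the sequence is also nonterminating, then $t_k>0$ and $r_k>0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare $x^{k+1}$ with $x^k$ and with $y$ in \eqref{hippa}. Thus $x^{k+1}$ is a projection of $x^k$ onto $\{f\le t_{k+1}\}$, which gives (b). Comparison with $0$ gives the first inequality in \eqref{eq:zero}. The second follows from the convexity of $s\mapsto s^p$ and from $r_k-s_k\le r_{k+1}$. Together with lower semicontinuity, this yields $t_k\downarrow0$. By (a), $\sum_{i\ge k}s_i^p\le p\gamma_{\max}t_k$, and H\"older's inequality gives \eqref{eq:holder}. Finally, a nonterminating sequence has strictly decreasing values.
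\end{proof}

\begin{definition}[Exponent]
A nonterminating HiPPA sequence tending to $0$ has \emph{exponent} $q>0$ if $t_k/r_k^q$ converges to a number in $(0,\infty)$.
\end{definition}

\emph{Definable} will mean definable in the expansion of the real field by the restricted analytic functions and all real powers $t\mapsto t^b$, $t>0$. This structure is o-minimal and polynomially bounded \cite{Miller}.

\begin{definition}[Tame function]
The function $f$ is \emph{tame at $0$} if its restriction to some closed ball $B$ of positive radius centered at $0$ has a definable epigraph. In that case we set $K_t:=\{x\in B: f(x)\le t\}$ for $t>0$.
\end{definition}

Each $K_t$ is compact and contains $0$. We need only the following standard properties.

\begin{fact}[Definable sets and functions \cite{vdDM,Miller}]\label{fact}
\leavevmode
\begin{enumerate}
\item Sets given by first-order formulas in definable sets are definable. In particular, infima, suprema and upper limits preserve definability.
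\item A definable family of nonempty sets has a definable selection.
\item A definable function $h:(0,\eps)\to\R$ is $C^1$ near $0$. Either it vanishes near $0$, or $h(t)\sim ct^\beta$ as $t\downarrow0$ for some $c\ne0$ and $\beta\in\R$.
\end{enumerate}
\end{fact}

If $h$ in (c) is bounded, then applying (c) to $h'$ shows that $h'(t)=O(t^{\delta-1})$ for some $\delta\in(0,1]$.

\section{Tame functions: Sublevel sets and flat directions}\label{sec:tame}

In this section, $f$ is tame at $0$. None of the constants depends on $p$ or on the parameters $\gamma_k$.

\subsection{Rescaled sublevel sets}
We first show that the sets $t^{-b}K_t$ move at an integrable speed in bounded regions. Estimates of this kind for definable families are due to Daniilidis and Drusvyatskiy \cite{DD}. We include a direct proof.

\begin{lemma}[Distance to a lower level]\label{lem:dist}
Let $b\ge0$ and $M>0$. There are $A>0$ and $\delta,\bar\tau\in(0,1]$ such that
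\begin{equation}\label{eq:dist}
\dist(x,K_t)\le\big(1-(t/\tau)^b\big)\nm{x}+At^b(\tau^\delta-t^\delta)
\end{equation}
whenever $0<t\le\tau\le\bar\tau$, $x\in K_\tau$ and $\nm x\le M\tau^b$. If, in addition, $x^+$ is a HiPPA step from $x$ and $f(x^+)=t$, then
\begin{equation}\label{eq:mono}
\frac{\nm{x^+}}{t^b}\ge\frac{\nm x}{\tau^b}-A(\tau^\delta-t^\delta).
\end{equation}
\end{lemma}

\begin{proof}
For $\nm z\le M$, put $D(z,t):=\dist(z,t^{-b}K_t)\in[0,M]$. Define
\[
\Lambda(z,t):=\limsup_{t'\to t}\frac{|D(z,t')-D(z,t)|}{|t'-t|},\qquad
w(t):=\sup_{\nm z\le M}\min\{\Lambda(z,t),1/t\}.
\]
By Fact~\ref{fact}, there is a definable curve $z(t)$ with $\nm{z(t)}\le M$ and $\Lambda(z(t),t)\ge w(t)/2$. Let $g(t):=D(z(t),t)$. Since $D$ is $1$-Lipschitz in $z$,
\[
|D(z(t),t')-D(z(t),t)|\le\nm{z(t')-z(t)}+|g(t')-g(t)|.
\]
Both $z$ and $g$ are bounded and definable. Hence, for some $C$ and $\delta$ and all small $t$,
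\[
w(t)\le2\nm{z'(t)}+2|g'(t)|\le Ct^{\delta-1}<1/t.
\]
So $\Lambda(z,t)\le Ct^{\delta-1}$ for all $\nm z\le M$ and all $t\le\bar\tau$, for some $\bar\tau$. Thus $D(z,\cdot)$ is locally Lipschitz there, and integration gives $|D(z,\tau)-D(z,t)|\le A(\tau^\delta-t^\delta)$ with $A=C/\delta$.

Take $z=x/\tau^b$, so that $D(z,\tau)=0$. Then $\dist(t^bz,K_t)\le At^b(\tau^\delta-t^\delta)$, and \eqref{eq:dist} follows from the triangle inequality. Lemma~\ref{lem:basic}(a) gives $\nm{x^+}\ge\nm x-\dist(x,K_t)$, which yields \eqref{eq:mono}.
\end{proof}

As a consequence, the quotient $f(x)/\nm x^q$ can hardly increase along the iterates.

\begin{proposition}[Trapping]\label{prop:trap}
Let $q>0$ and $0<a<a'$. There is $\eps>0$ with the following property. If $x^0,\dots,x^k$ are consecutive HiPPA iterates of norm at most $\eps$ and $t_0\le ar_0^q$, then $t_k\le a'r_k^q$. If moreover $q>1$ and $x^0\ne0$, then $x^k\ne0$.
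\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dist} with $b=1/q$ and $M=a^{-b}$. For the first claim we may assume $t_k>ar_k^q$. Let $j<k$ be the last index with $t_j\le ar_j^q$. Put $\tau_j:=ar_j^q$, and $\tau_i:=t_i$ for $j<i\le k$. Then $\tau_j\ge\dots\ge\tau_k>0$. For small $\eps$ we have $\tau_j\le\bar\tau$ and $x^i\in K_{\tau_i}$. Also $r_i\le M\tau_i^b$, with equality at $i=j$. Summing \eqref{eq:mono} gives
\[
r_k/t_k^b\ge M-A(a\eps^q)^\delta\ge(a')^{-b}
\]
for small $\eps$, as required.

For the second claim, suppose by induction that $x:=x^{k-1}\ne0$. By the first claim, $x\in K_\tau$ with $\tau:=a'\nm x^q$. For small $\eps$, \eqref{eq:dist} gives $\dist(x,K_t)\le\nm x-ct^b$ for all $t\in(0,\tau]$, where $c=(a')^{-b}/2$. The optimal value in \eqref{hippa} is therefore at most $t+(\nm x-ct^b)^p/(p\gamma_{k-1})$. Since $b<1$, this is smaller than $\nm x^p/(p\gamma_{k-1})$ for small $t$. Hence $0$ is not a minimizer of the subproblem.
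\end{proof}

\subsection{Flat directions}

\begin{definition}[Flat direction]
A unit vector $v$ is \emph{$q$-flat} if there are $M>0$ and points $y_\rho$, defined for all small $\rho>0$, such that $\nm{y_\rho}=\rho$, $f(y_\rho)\le M\rho^q$, and $y_\rho/\rho\to v$ as $\rho\downarrow0$.
\end{definition}

A superlinear sequence visits only a sparse set of scales. Tameness supplies comparison points at all the others.

\begin{lemma}[Filling in the scales]\label{lem:fill}
Let $0\ne w_i\to0$ and $w_i/\nm{w_i}\to v$. Suppose that $\limsup f(w_i)/\nm{w_i}^q\le a$, where $0\le a<\infty$. Then $v$ is $q$-flat, with points satisfying $f(y_\rho)\le(a+\rho^\delta)\rho^q$ for some $\delta>0$. In particular, if $a=0$, then $v$ is $(q+\delta)$-flat.
\end{lemma}

\begin{proof}
Let
\[
e(\rho):=\min_{\nm y=\rho}\Big(\nm{y/\rho-v}+\max\{f(y)/\rho^q-a,0\}\Big).
\]
The function $\min\{e,1\}$ is definable near $0$ and tends to $0$ along $\rho=\nm{w_i}$. By Fact~\ref{fact}(c), $e(\rho)\le\rho^\delta$ for some $\delta>0$ and all small $\rho$. Let $y_\rho$ attain the minimum.
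\end{proof}

The next result shows that the iterates inherit the flatness of any direction that makes an acute angle with them.

\begin{proposition}[Comparison with a flat direction]\label{prop:comp}
Let $v$ be $q$-flat with $q>1$, and let $c\in(0,1]$. There are $\eps,M'>0$ with the following property. Let a HiPPA sequence satisfy $0<r_0\le\eps$ and $\ip{x^0}v\ge cr_0$, and suppose that
\begin{enumerate}
\item $r_1\le c^2r_0/8$, or
\item $f$ is quasiconvex and $x^k\to0$.
\end{enumerate}
Then there is $j\ge1$ with $0<r_j\le r_0$ and $t_j\le M'r_j^q$.
\end{proposition}

\begin{proof}
Choose $\eps$ so that $y_\rho$ is defined and $\nm{y_\rho/\rho-v}\le c/8$ for all $\rho\le2\eps/c$. For these $\rho$,
\begin{equation}\label{eq:cos}
\nm{x^0-y_\rho}^2\le r_0^2-cr_0\rho+\rho^2.
\end{equation}

(a) For $\rho\le cr_0/2$, \eqref{eq:cos} gives $\nm{x^0-y_\rho}\le r_0-c\rho/4$. Since $f(y_\rho)\le M\rho^q$ and $q>1$, the point $y_\rho$ is better than $0$ in \eqref{hippa} when $\rho$ is small. Hence $r_1>0$. Now take $\rho=4r_1/c\le cr_0/2$. Then $\nm{x^0-y_\rho}\le r_0-r_1\le s_0$. The optimality of $x^1$ gives $t_1\le f(y_\rho)\le M(4/c)^qr_1^q$.

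(b) Decrease $\eps$ so that case (a) also applies with $c/8$ in place of $c$. By Lemma~\ref{lem:basic}(b) and (c), $r_k$ is nonincreasing. Take $\rho=2r_0/c$ and $y=y_\rho$. Then \eqref{eq:cos} gives $\nm{x^0-y}^2\le\rho^2-cr_0\rho/2$, so $\nm{x^0-y}\le\rho-cr_0/4$. Since $\nm{x^k-y}\to\rho$, there is a last index $l$ with $\nm{x^l-y}\le\rho-cr_0/4$. The next step increases the distance to $y$, so Lemma~\ref{lem:basic}(b) implies
\begin{equation}\label{eq:exit}
t_{l+1}<f(y)\le M(2r_0/c)^q.
\end{equation}
Moreover, $\ip{x^l}{y/\rho}\ge\rho-\nm{x^l-y}\ge cr_0/4$. This gives $r_l\ge cr_0/4$ and $\ip{x^l}v\ge cr_l/8$. If $r_{l+1}\le(c/8)^2r_l/8$, we apply case (a) at $x^l$. Otherwise $r_{l+1}\ge c^3r_0/2048$, and \eqref{eq:exit} gives the claim with $j=l+1$.
\end{proof}

\section{High-order proximal-point algorithm: Exact rates and their number}\label{sec:rates}

Throughout this section, a \emph{sequence} is a nonterminating HiPPA sequence that converges to $0$.

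\subsection{Existence of the exponent}

\begin{lemma}[Limits of the quotients]\label{lem:L}
Let $f$ be tame at $0$, and fix a sequence.
\begin{enumerate}
\item The limit $L(q):=\lim_k t_k/r_k^q\in[0,\infty]$ exists for every $q>0$, and $L(1)=0$.
\item The set $\{q:L(q)=\infty\}$ equals $(\hat q,\infty)$ for some $\hat q\in[1,\infty)$.
\item Suppose that the sequence is superlinear or that $f$ is quasiconvex. If $u$ is a cluster direction, $v$ is $q$-flat with $q>1$, and $\ip uv>0$, then $L(q)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\liminf t_k/r_k^q<a<a'$, then Proposition~\ref{prop:trap}, applied to a tail, gives $\limsup t_k/r_k^q\le a'$. So the limit exists. Inequality \eqref{eq:zero} gives $L(1)=0$.

(b) The function $L$ is nondecreasing, so it suffices to show that the set is nonempty and has no least element. Lemma~\ref{lem:basic}(a) and \eqref{eq:dist} with $b=0$ give $s_k\le A(t_k^\delta-t_{k+1}^\delta)$ for large $k$. Hence $r_k\le At_k^\delta$, and $L(q)=\infty$ for $q>1/\delta$.

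Now let $L(q)=\infty$ and $b=1/q$, so that $r_k/t_k^b\to0$. Apply Lemma~\ref{lem:dist} with this $b$ and $M=1$, and sum \eqref{eq:mono} from a large index $k$ to infinity. We obtain $r_k\le At_k^{b+\delta}$, with new constants $A$ and $\delta$. Thus $L(q')=\infty$ for all $q'>1/(b+\delta)$, which includes values below $q$.

(c) Put $c=\ip uv/2$. Infinitely many tails of the sequence satisfy the hypotheses of Proposition~\ref{prop:comp}. So $t_j\le M'r_j^q$ for infinitely many $j$.
\end{proof}

\begin{theorem}[Existence of the exponent]\label{th:exp}
Let $f$ be tame at $0$. Every superlinear sequence has an exponent $q>1$. If $f$ is also quasiconvex, every sequence has an exponent $q>1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:L}(b), $L(\hat q)<\infty$. Suppose that $L(\hat q)=0$, and let $u$ be a cluster direction. By Lemma~\ref{lem:fill}, $u$ is $(\hat q+\delta)$-flat for some $\delta>0$. Lemma~\ref{lem:L}(c) with $v=u$ gives $L(\hat q+\delta)<\infty$, a contradiction. So $\hat q$ is the exponent, and $\hat q>1$ because $L(1)=0$.
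\end{proof}

\subsection{Convergence rate analysis}

\begin{theorem}[Exact rates]\label{th:rates}
Let $f$ be tame at $0$. Each sequence satisfies exactly one of the following statements.
\begin{enumerate}
\item It has an exponent $q\in(1,p)$ and, with $a=L(q)$,
\[
r_{k+1}\sim(aq\gamma_k)^{-\frac1{q-1}}\,r_k^{\frac{p-1}{q-1}}.
\]
\item It has exponent $p$ and, with $a=L(p)$,
\[
r_{k+1}\sim\big(1+(ap\gamma_k)^{\frac1{p-1}}\big)^{-1}r_k.
\]
\item It satisfies $r_{k+1}\sim r_k$. If it has an exponent $q$, as it does when $f$ is quasiconvex, then $q>p$ and $r_k\asymp k^{-\frac{p-1}{q-p}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statements exclude each other. We show that they hold when $L(p)=\infty$, $0<L(p)<\infty$ and $L(p)=0$, respectively.

(a) Let $L(p)=\infty$. By \eqref{eq:zero},
\[
(r_{k+1}/r_k)^{p-1}\le r_{k+1}^p/(\gamma_{\min}t_{k+1})\to0.
\]
So the sequence is superlinear, and Theorem~\ref{th:exp} provides an exponent $q$, necessarily in $(1,p)$. Put
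\[
g_k:=r_k^{p-1}/\gamma_k,\qquad \rho_k:=\big(g_k/(aq)\big)^{\frac1{q-1}}=o(r_k),\qquad \xi_k:=r_{k+1}/\rho_k.
\]
We must show that $\xi_k\to1$. By compactness, it suffices to do so along any subsequence on which $x^k/r_k$ converges, say to $u$. Lemma~\ref{lem:fill} gives points with $y_\rho/\rho\to u$ and $f(y_\rho)\le(a+o(1))\rho^q$. Along the subsequence,
\[
\frac{\nm{x^k-y_{\rho_k}}^p}{p\gamma_k}=\frac{r_k^p}{p\gamma_k}-(1+o(1))g_k\rho_k,
\qquad
\frac{s_k^p}{p\gamma_k}\ge\frac{r_k^p}{p\gamma_k}-g_kr_{k+1},
\]
where the inequality comes from \eqref{eq:zero}. Compare $x^{k+1}$ with $y_{\rho_k}$ in \eqref{hippa}, and divide by $g_k\rho_k=aq\rho_k^q$. This gives
\[
\big(\tfrac1q+o(1)\big)\xi_k^q-\xi_k\le\tfrac1q-1+o(1).
\]
Hence $\xi_k$ is bounded. The function $\xi^q/q-\xi$ attains its minimum $1/q-1$ on $[0,\infty)$ only at $1$, so $\xi_k\to1$.

(b) Let $a=L(p)\in(0,\infty)$ and $\xi_k:=r_{k+1}/r_k$. Pass to a subsequence with $x^k/r_k\to u$ and $\gamma_k\to\gamma$, and take $y_\rho$ from Lemma~\ref{lem:fill}. The function $h(\xi):=a\xi^p+|1-\xi|^p/(p\gamma)$ has the unique minimizer $\xi_*=(1+(ap\gamma)^{1/(p-1)})^{-1}$ on $[0,\infty)$. Compare $x^{k+1}$ with $y_{\xi_*r_k}$, use $s_k\ge|r_k-r_{k+1}|$, and divide by $r_k^p$. We obtain
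\[
(a+o(1))\xi_k^p+|1-\xi_k|^p/(p\gamma_k)\le h(\xi_*)+o(1).
\]
Hence $\xi_k\to\xi_*$ along the subsequence, which proves (b).

(c) Let $L(p)=0$. Then $s_k^p\le p\gamma_{\max}t_k=o(r_k^p)$, so $r_{k+1}\sim r_k$. Suppose that the sequence has exponent $q$. Then $q>p$. Put $b=1/q$ and $\kappa=(1-pb)/(p-1)>0$.

For large $k$ and $0<\eta\le t_k/2$, \eqref{eq:dist} gives $\dist(x^k,K_{t_k-\eta})\le Ct_k^{b-1}\eta$. Comparing $x^{k+1}$ with a nearest point of $K_{t_k-\eta}$, we get
\[
t_{k+1}\le t_k-\eta+C't_k^{p(b-1)}\eta^p.
\]
Choose $\eta=2ct_k^{1+\kappa}$ with a small constant $c>0$. Then $t_{k+1}\le t_k-ct_k^{1+\kappa}$, and so $t_{k+1}^{-\kappa}\ge t_k^{-\kappa}+c\kappa$. Therefore $r_k=O(k^{-b/\kappa})$, where $b/\kappa=(p-1)/(q-p)$.

For the lower bound, let $m$ be large and let $k<m$ be the last index with $r_k\ge2r_m$. Then $k\to\infty$ as $m\to\infty$, and $r_{k+1}\sim r_k$ gives $r_k\le3r_m$. By \eqref{eq:holder}, $r_m\le Cm^{1-1/p}r_m^{q/p}$. This is the required bound.
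\end{proof}

Table~\ref{tab} summarizes the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Exponent & Convergence & Two-sided estimate\\
\midrule
$1<q<p$ & superlinear & $r_{k+1}\asymp r_k^{(p-1)/(q-1)}$\\
$q=p$ & linear & $\log(1/r_k)\asymp k$\\
$q>p$ & sublinear & $r_k\asymp k^{-(p-1)/(q-p)}$\\
\bottomrule
\end{tabular}
\caption{Rates of a sequence with exponent $q$ on a tame function.}\label{tab}
\end{table}

\subsection{The number of rates}
We use a classical packing bound \cite{Rankin}: at most $2n$ nonzero vectors in $\R^n$ can have pairwise nonpositive inner products. To see this, project the other vectors onto the hyperplane orthogonal to the first one. The inner products stay nonpositive and at most one projection vanishes, so induction on $n$ applies.

\begin{theorem}[At most $2n$ exponents]\label{th:count}
Let $f$ be tame at $0$, and consider all sequences, for all $p>1$, all parameters and all starting points.
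\begin{enumerate}
\item The superlinear sequences have at most $2n$ different exponents. In particular, at most $2n$ superlinear $Q$-orders occur for each $p$.
\item If $f$ is quasiconvex, all the sequences together have at most $2n$ different exponents.
\end{enumerate}
\end{theorem}

\begin{proof}
Take sequences of the kind considered, with exponents $q_1>\dots>q_m>1$ and cluster directions $u_1,\dots,u_m$. By Lemma~\ref{lem:fill}, $u_i$ is $q_i$-flat. If $i<j$, then the $j$th sequence has $L(q_i)=\infty$, so Lemma~\ref{lem:L}(c) forces $\ip{u_i}{u_j}\le0$. Hence $m\le2n$.
\end{proof}

Slowly converging sequences visit all scales, up to logarithmically negligible factors. For them, quasiconvexity suffices without tameness.

\begin{theorem}[Counting without tameness]\label{th:wild}
Let $f$ be quasiconvex. There are at most $2n$ numbers $q\in(0,\infty)$ for which some sequence satisfies
\[
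\frac{\log r_{k+1}}{\log r_k}\to1\qquad\text{and}\qquad\frac{\log t_k}{\log r_k}\to q.
\]
\end{theorem}

\begin{proof}
Suppose that there are such sequences with $q_1>\dots>q_m$ and $m=2n+1$. By the packing bound and compactness, there is $c\in(0,1]$ such that any $m$ unit vectors include two with inner product at least $c$.

Let $w_m$ run through the $m$th sequence, and put $\rho=\nm{w_m}\to0$. For $i=m-1,\dots,1$, let $w_i$ be the last iterate of the $i$th sequence whose norm is at least $\nm{w_{i+1}}/c$. The first hypothesis gives $\nm{w_i}=\rho^{1+o(1)}$ for every $i$. For some $i<j$,
\[
\ip{w_i}{w_j}\ge c\nm{w_i}\nm{w_j}\ge\nm{w_j}^2.
\]
Thus $\nm{w_j-w_i}^2\le\nm{w_i}^2-c\nm{w_i}\nm{w_j}$, and so $\nm{w_j-w_i}\le\nm{w_i}-c\nm{w_j}/2$.

Let $w$ be the first iterate after $w_j$ in the $j$th sequence with $\nm w<c\nm{w_j}/2$. Again $\nm w=\rho^{1+o(1)}$. Since $w$ is farther from $w_i$ than $w_j$ is, Lemma~\ref{lem:basic}(b) and the monotonicity of the values give $f(w)<f(w_i)$. This reads $\rho^{q_j+o(1)}<\rho^{q_i+o(1)}$, which is impossible for small $\rho$ because $q_j<q_i$.
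\end{proof}

\begin{corollary}[Polynomial rates on convex functions]\label{cor:convex}
Let $f$ be convex and fix $p>1$. There are at most $2n$ numbers $\beta>0$ for which some sequence satisfies $r_k=k^{-\beta+o(1)}$.
\end{corollary}

\begin{proof}
We show that $t_k=k^{-(\beta p+p-1)+o(1)}$. Theorem~\ref{th:wild} then applies with $q=p+(p-1)/\beta$.

Let $\eps>0$ be small. With $m=\lceil k^{1+\eps}\rceil$ we have $r_m\le r_k/2$ for large $k$. So \eqref{eq:holder} gives $t_k\ge k^{-\beta p-(p-1)(1+\eps)+o(1)}$.

For the upper bound, compare $x^{k+1}$ with $(1-\lambda)x^k$, where $\lambda\in(0,1)$. By convexity,
\begin{equation}\label{eq:convex}
t_{k+1}\le(1-\lambda)t_k+\lambda^pr_k^p/(p\gamma_{\min}).
\end{equation}
Put $\theta=\beta p+p-1-\eps>0$ and $\lambda=(\theta+1)/k$. For large $k$, the last term is at most $Ck^{-\theta-1}$. If $t_k\le C'k^{-\theta}$ with $C'\ge C$, then $t_{k+1}\le C'k^{-\theta}(1-\theta/k)\le C'(k+1)^{-\theta}$. Hence $t_k=O(k^{-\theta})$ by induction.
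\end{proof}

\section{Lower bounds on each instance}\label{sec:lower}

We now ask which exponents are attained, in the following setting.

\begin{assumption}\label{ass}
The function $f$ is quasiconvex and tame at its unique minimizer $0$, and every HiPPA sequence converges to $0$.
\end{assumption}

The convergence requirement holds for proper lsc coercive uniformly quasiconvex functions \cite[Section~4.1]{AIKL}. It also holds for convex functions with unique minimizer $0$, since then $r_k\le r_0$ and \eqref{eq:convex} with small fixed $\lambda$ gives $t_k\to0$. Under Assumption~\ref{ass}, the equality $x^{k+1}=x^k$ forces $x^k=0$, because that step could be repeated forever.

\subsection{The slowest rate}
The definable function $R(t):=\max_{x\in K_t}\nm x$ tends to $0$ as $t\downarrow0$. If it vanishes near $0$, put $q_*=0$. Otherwise $R(t)\sim ct^{1/q_*}$ for some $c,q_*>0$. We call $q_*$ the \emph{growth exponent} of $f$. It is the least $q\ge0$ for which $f(x)/\nm x^q$ is bounded away from zero on a punctured neighborhood of $0$.

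\begin{theorem}[A half-space of slow directions]\label{th:slow}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Every nonterminating HiPPA sequence has an exponent in $(1,q_*]$. In particular, every HiPPA sequence terminates if $q_*\le1$.
\item If $q_*>1$, there is a $q_*$-flat vector $v$. For each such $v$ and each $c\in(0,1]$, there is $\eps>0$, independent of $p$ and the parameters, such that every HiPPA sequence with
\[
0<\nm{x^0}\le\eps,\qquad\ip{x^0}v\ge c\nm{x^0}
\]
is nonterminating and has exponent $q_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{th:exp} and the definition of $q_*$. For (b), the points attaining $R(t)$ satisfy $f(x)=O(\nm x^{q_*})$. By Lemma~\ref{lem:fill}, any cluster point of their directions is $q_*$-flat. Proposition~\ref{prop:comp}(b) gives an index $j$ with $0<r_j\le\eps$ and $t_j\le M'r_j^{q_*}$. Since $r_k$ is nonincreasing, Proposition~\ref{prop:trap} gives $x^k\ne0$ and $t_k\le2M'r_k^{q_*}$ for all $k\ge j$, once $\eps$ is small. So the sequence is nonterminating and its exponent is at least $q_*$.
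\end{proof}

As $c$ ranges over $(0,1]$, the starting points in (b) contain a set of lower Lebesgue density at least $1/2$ at $0$. They include the points $y_\rho$ for small $\rho$, which lie in the domain of $f$.

\begin{corollary}[Optimal order and iteration complexity]\label{cor:opt}
Let Assumption~\ref{ass} hold with $q_*>1$. All nonterminating HiPPA sequences of order $p$ are superlinear if and only if $p>q_*$. In that case the least $Q$-order is $\alpha=(p-1)/(q_*-1)$. Each sequence in Theorem~\ref{th:slow}(b) then first satisfies $r_k\le\eta$ at an index
\[
k=\frac{\log\log(1/\eta)}{\log\alpha}+O(1)\qquad(\eta\downarrow0).
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:rates} and~\ref{th:slow}. For the last claim, $\ell_k:=\log(1/r_k)$ tends to infinity and satisfies $|\ell_{k+1}-\alpha\ell_k|\le(\alpha-1)C$ for some $C$. Thus $\ell_{k+1}-C\ge\alpha(\ell_k-C)$ and $\ell_{k+1}+C\le\alpha(\ell_k+C)$. Hence $\ell_k\asymp\alpha^k$.
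\end{proof}

A uniformly quasiconvex function satisfies $f(x)\ge\phi(\nm x)/4$ \cite[Section~3.2]{AIKL}. So $\phi(t)\ge ct^d$ implies $q_*\le d$. On a tame instance, the order $(p-1)/(d-1)$ of \cite{AIKL} is therefore attained exactly when $d=q_*$.

\subsection{Analytic functions}
Suppose that $f$ is real analytic near its unique minimizer $0$. For $u\ne0$, the function $s\mapsto f(su)$ vanishes at $0$ to a finite even order $m(u)$. Let $\mathcal M:=\{m(u):u\ne0\}$. The next lemma adapts to quasiconvex functions the normal form of Schulz \cite{Schulz} for convex functions of finite type.

\begin{lemma}[Normal form]\label{lem:normal}
If such a function $f$ is quasiconvex, there is an orthonormal basis $e_1,\dots,e_n$ such that the orders $m_i:=m(e_i)$ are nonincreasing, $\mathcal M=\{m_1,\dots,m_n\}$, and
\begin{equation}\label{eq:normal}
f(x)\asymp\sum_{i=1}^n|x_i|^{m_i}\qquad(x\to0),
\end{equation}
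where $x_i=\ip x{e_i}$.
\end{lemma}

\begin{proof}
Since $0\le f(s(u+v))\le\max\{f(2su),f(2sv)\}$, the sets $V_m:=\{u:m(u)\ge m\}\cup\{0\}$ form a chain of subspaces. Choose the basis so that $V_m=\operatorname{span}\{e_i:m_i\ge m\}$ for all $m$. Near $0$, quasiconvexity gives
\[
f(x)\le\max_if(nx_ie_i)\le C\max_i|x_i|^{m_i}.
\]
Let $\Delta_tx:=\sum_it^{1/m_i}x_ie_i$, so that $f(\Delta_tx)=O(t)$ for each $x$. Give the monomial $x^\alpha$ the weight $\sum_i\alpha_i/m_i$. Let $P\ne0$ be the sum of the Taylor terms of $f$ of least weight $\omega$. Then $t^{-\omega}f(\Delta_tx)\to P(x)$ uniformly on bounded sets, which forces $\omega\ge1$. Since $x_1^{m_1}$ occurs in the series, $\omega=1$.

The polynomial $P$ is nonnegative and quasiconvex, so its zero set $Z$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so $Z$ is a subspace. It is invariant under $\Delta_{1/2}$, hence spanned by eigenvectors of $\Delta_{1/2}$. Any eigenvector $u$ is a combination of basis vectors with a common order $m$. Then $m(u)=m$, and $P(u)=\lim_{t\downarrow0}f(t^{1/m}u)/t>0$. Thus $Z=\{0\}$. Uniform convergence on the compact set $\{\sum_i|x_i|^{m_i}=1\}$ now gives \eqref{eq:normal}.
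\end{proof}

\begin{theorem}[Exponents of analytic functions]\label{th:analytic}
Let Assumption~\ref{ass} hold, and let $f$ be real analytic near $0$.
\begin{enumerate}
\item Every exponent belongs to $\mathcal M$, a set of at most $n$ even integers.
\item We have $q_*=\max\mathcal M$. There is a set of Lebesgue density one at $0$ from which every HiPPA sequence has exponent $q_*$.
\item If $f$ is convex, then for every $p>1$ and every admissible parameter sequence, each element of $\mathcal M$ is the exponent of some HiPPA sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let a sequence have exponent $q$ and cluster direction $u$. Both $e_i$ and $-e_i$ are $m_i$-flat. If $m_i>q$, then Lemma~\ref{lem:L}(c) gives $u_i=0$. If $m_i<q$, then \eqref{eq:normal} gives $|x^k_i|=O(r_k^{q/m_i})=o(r_k)$, and again $u_i=0$. Since $u\ne0$, some $m_i$ equals $q$.

(b) By \eqref{eq:normal}, $q_*=m_1$. Apply Theorem~\ref{th:slow}(b) with $v=e_1$ and with $v=-e_1$.

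(c) By (b), it suffices to treat $q\in\mathcal M$ with $q<m_1$. Let $q'$ be the next larger element of $\mathcal M$. Put $V=V_{q'}$, let $\pi$ be the orthogonal projection onto $V$, and let $e$ be a basis vector with $m(e)=q$. By \eqref{eq:normal}, there are $a_0,c_0>0$ such that, near $0$,
\[
f\le a_0\nm\cdot^{q'}\ \text{on }V,\qquad f\le a_0\nm\cdot^q\ \text{on }V+\R e,\qquad f\ge c_0\nm\cdot^q\ \text{on }V^\perp.
\]
The norms of the iterates do not increase. So Proposition~\ref{prop:trap} and the last inequality give, for every $a>0$, a radius $\eps(a)>0$ such that
\begin{equation}\label{eq:open}
0<\nm{x^0}<\eps(a)\ \text{ and }\ f(x^0)<a\nm{x^0}^{q'}\quad\Longrightarrow\quad\pi x^k\ne0\ \text{ for all }k,
\end{equation}
whatever the parameters.

Fix a small $\varrho\in(0,\eps(2a_0))$. By continuity, there is $\sigma\in(0,\varrho)$ such that $v+\sigma e$ satisfies the hypothesis of \eqref{eq:open} with $a=2a_0$ for all $v\in V$ of norm $\varrho$. For $v\in V$ with $\nm v\le\varrho$ and for $\theta\in(0,1]$, let $T_N^\theta(v)$ be the $N$th iterate from $v+\sigma e$ with parameters $\theta\gamma_k$. Put $T_N^0(v)=v+\sigma e$.

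The subproblems are strictly convex, so their solutions are unique and depend continuously on $(x,\gamma)$. A step from $x$ has length at most $(p\gamma f(x))^{1/p}$. Hence $T_N^\theta(v)$ is continuous in $(v,\theta)$, also at $\theta=0$. The map $\pi T_N^\theta$ is the identity for $\theta=0$, and by \eqref{eq:open} it never vanishes on the sphere $\nm v=\varrho$. By homotopy invariance of the Brouwer degree, there is $v_N$ with $\pi T_N^1(v_N)=0$.

Let $v$ be a cluster point of $(v_N)$, and put $x^k=T_k^1(v)$. We have $x^0\ne0$ and $f(x^0)\le a_0\nm{x^0}^q$. For small $\varrho$, Proposition~\ref{prop:trap} shows that this sequence is nonterminating with exponent at least $q$. Suppose that its exponent is at least $q'$. Then some $x^k$ satisfies the hypothesis of \eqref{eq:open} for some $a$. That hypothesis is an open condition, so it also holds at $T_k^1(v_N)$ for some $N\ge k$. This contradicts $\pi T_N^1(v_N)=0$. By (a), the exponent is $q$.
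\end{proof}

\subsection{Sharpness and examples}\label{sec:ex}

\begin{example}[The constants $2n$ and $1/2$ are optimal]
Given any $q_1>\dots>q_{2n}>1$, put $d=\max\{2,q_1\}$ and
\[
f(x)=\sum_{i=1}^n\big(\max\{x_i,0\}^{q_{2i-1}}+\max\{-x_i,0\}^{q_{2i}}\big)+\nm x^d.
\]
This function is tame, $C^1$ and uniformly convex, with a modulus proportional to $t^d$. Since $\nabla f(0)=0$, no sequence with $x^0\ne0$ terminates. Projection onto a coordinate half-axis increases neither $f$ nor the distance to a point of that half-axis. The subproblems have unique solutions, so each half-axis is invariant. The $2n$ half-axes give the exponents $q_1,\dots,q_{2n}$. By Theorem~\ref{th:rates}, there are $2n$ superlinear orders when $p>q_1$, and $2n$ polynomial rates when $p<q_{2n}$.

The half-space $\{x_1\le0\}$ is invariant for the same reason. On it, $f(x)\ge c\nm x^{q_2}$ near $0$. So no sequence starting there has exponent $q_*=q_1$, and the density $1/2$ cannot be increased.
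\end{example}

\begin{example}[The modulus can miss the true order]
For even $m\ge4$, let
\[
f(x)=(x_1^m+x_2^m)^{2/m}+\nm x^m\qquad(x\in\R^2).
\]
This function is tame and uniformly convex, and $f(x)\asymp\nm x^2$ near $0$. For $p>2$, every sequence with $x^0\ne0$ therefore has $Q$-order exactly $p-1$. Testing uniform quasiconvexity at the points $(\sigma,\pm\sigma^2)$ gives
\[
\tfrac14\phi(2\sigma^2)\le f(\sigma,\sigma^2)-f(\sigma,0)=O(\sigma^{m+2}).
\]
So every admissible degree satisfies $d\ge m/2+1$, whereas $q_*=2$.
\end{example}

\begin{example}[Star-convexity does not bound the number of sublinear rates]
Take distinct unit vectors $u_1,\dots,u_m\in\R^2$ and distinct numbers $q_1,\dots,q_m>1$. Let $\chi_1,\dots,\chi_m$ be a continuous semialgebraic partition of unity on the circle, with $\chi_i=1$ near $u_i$. Put $f(0)=0$ and
\[
f(x)=\sum_{i=1}^m\chi_i(x/\nm x)\,\nm x^{q_i}.
\]
This function is tame and star-convex, that is, $f(\lambda x)\le\lambda f(x)$ for $\lambda\in[0,1]$.

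Let $p<\min_iq_i$. A step from $ru_i$ has length $O(r^{q_i/p})=o(r)$. For small $r$ it therefore ends in the sector where $f=\nm\cdot^{q_i}$. It ends on the ray through $u_i$, since otherwise rotating the endpoint onto that ray would improve it. We thus obtain the scalar iteration for $r^{q_i}$, and $m$ different polynomial rates in the plane. In contrast, for $p>\max_iq_i$ every nonterminating sequence tending to $0$ has $L(p)=\infty$. By Theorem~\ref{th:count}(a), at most four exponents remain.
\end{example}

\begin{example}[Without tameness an order need not exist]
Let $n=1$ and $\gamma_k=1$. Take a small $r_0>0$ and put $r_{k+1}=r_k^{\alpha_k}$, where $\alpha_k$ alternates between $2p$ and $3p$. Let $g$ be the continuous odd function with $g(r_{k+1})=(r_k-r_{k+1})^{p-1}$ that is affine between these points and has slope $1$ beyond $r_1$. If $r_0$ is small, then
\[
g(r_{k+1})-g(r_{k+2})\ge(r_k/2)^{p-1}-r_{k+1}^{p-1}\ge r_{k+1}.
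\]
So all slopes are at least $1$, and $f(x)=\int_0^xg$ is strongly convex. The points $x^k=r_k$ form a HiPPA sequence. It is superlinear, but $\log r_{k+1}/\log r_k$ has no limit.
\end{example}

\section{Conclusion}\label{sec:conc}

On a tame function, each superlinear HiPPA sequence has an exact order, and at most $2n$ exponents account for all such orders at a given limit point. Under quasiconvexity, the same bound covers the linear and sublinear regimes. For the tame members of the class studied in \cite{AIKL}, either every sequence terminates, or the best asymptotic guarantee valid for all starting points is the rate of $|x|^{q_*}$.

These results assume exact global solutions of the subproblems, and their asymptotic constants depend on the sequence. We have identified the full set of exponents of convex functions that are analytic near their unique minimizer. For a general function satisfying Assumption~\ref{ass} with $q_*>1$, we have determined only the largest exponent and the sharp bound on their number.

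\end{document}
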